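# Size-Independent Sample Complexity of Monotone Local Volt/Var Control for Bus-Averaged Costs on Radial Feeders of Bounded Loading

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much data is needed to learn local Volt/Var controllers for distributed energy resources (DERs) on single-phase radial feeders. Each DER may use any Lipschitz nonincreasing curve within its capacity, with no limit on slopes or parameters. The load scenarios are independent and identically distributed. Under linearized power flow, we compute exactly the worst-case Rademacher complexity of every closed-loop voltage. On any data set, it is at most twice that of a class of two constant policies. For bus-averaged Lipschitz voltage penalties, $K$ scenarios therefore give an excess cost $O(\Lambda/\sqrt K)$ over the best such curves, where $\Lambda$ is the voltage shift the DERs can produce. This rate is optimal. We then treat exact AC power flow under an explicit light-loading condition, with costs that combine bus-averaged voltage deviations and losses. A number of scenarios independent of the network size, and quasi-polynomial in the inverse accuracy, suffices. For fixed accuracy, confidence and loading margin, globally near-optimal curves are computable in polynomial time. In contrast, the worst-bus cost can require data proportional to the number of DERs.

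## I. Introduction

Distribution grids are expected to host thousands of distributed energy resources (DERs), most of them without real-time communication. Each DER can still support the grid by following a Volt/Var curve, and it has become common to learn these curves from load and generation scenarios. The trained object is large: one function per DER, all coupled through the feeder. The approach scales only if the data needed to train it does not grow with the deployment. This paper proves that it need not grow, for bus-averaged costs on radial feeders of bounded loading. The reason is the monotonicity that is already imposed on the curves for stability.

*Literature Review:* Yuan, Cavraro, Singh and Cortés [1] separate the *equilibrium function* of a DER from its update rule. Under linearized power flow, an incremental update stabilizes any Lipschitz nonincreasing equilibrium functions, however steep; see also [2]. This lets them fit a neural network at each DER to solutions of an optimal reactive power flow (ORPF) problem. Other works fit piecewise linear curves [3], minimize the closed-loop cost over scenarios [4], [5], or impose sampled chance constraints [6]. These works assess performance on new scenarios numerically. The closed-loop designs use local search or mixed-integer programming. Local controllers cannot in general match the ORPF [7], so the natural benchmark is the best choice of curves. We know of no earlier size-independent guarantee against this benchmark.

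In learning theory, covering arguments have been used for contractive implicit networks [8]. Applied directly here, they give bounds that grow with the number of DERs. Size-independent bounds for feedforward networks remove one layer at a time and assume fixed activations [9], [10]. We borrow this peeling idea, but our nonlinearities are learned and sit in a feedback loop. The chain rules for learned outer functions in [11], [12] lose a constant factor at each composition, which a loop cannot absorb. The estimate we need is proved with the multilinear polynomial method of extremal set theory [13]. Our algorithm uses discretized dynamic programming on a tree, as in [14].

*Statement of Contributions:* We consider the whole class of equilibrium functions of [1], on single-phase radial feeders with independent, identically distributed scenarios.

- Under linearized power flow, the worst-case Rademacher complexities of the closed-loop voltages themselves solve the power flow equation, with each DER injecting a fraction at most $2/\sqrt K$ of its capacity (Theorem III.1). This yields out-of-sample guarantees for any training method (Theorem III.2).
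- Under exact AC power flow and a light-loading condition, the sample complexity of bus-averaged voltage costs and losses does not depend on the numbers of buses and DERs, or on the slopes (Theorem IV.2). In the same setting, the best curves admit an additive polynomial-time approximation scheme (Theorem IV.3).
- Size independence fails for the worst-bus cost (Proposition III.3). The complexity bound also fails if a single curve is allowed to increase (Remark III.4).

*Outline:* Section II gives the model. Sections III and IV treat linearized and AC power flow, respectively, and Section V concludes. Proofs are in the Appendix.

*Notation:* Boldface letters denote vectors and matrices. Inequalities between them are entrywise. We write $\mathrm i$ for the imaginary unit, $z^*$ for the conjugate of $z$, and $\mathbf 1$ for the vector of ones. The prefix $\Delta$ denotes the difference of a quantity between two configurations.

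## II. Grid Modeling and Problem Formulation

Consider a tree with buses $0,1,\dots,N$, whose root $0$ is held at voltage $1$. Line $n$ joins bus $n$ to its parent $\pi(n)$ and has impedance $z_n=r_n+\mathrm ix_n$, with $r_n\ge0$ and $x_n>0$. For $m,n\geq 1$, write $m\preceq n$ if $m$ lies on the path from the root to $n$, including $m=n$.

Bus $n$ injects $s_n=d_n+\mathrm iq_n$. The uncontrolled vector $\mathbf d\in\mathbb C^N$ is the *scenario*. The control $\mathbf q$ lies in $\mathcal Q=\prod_n[-\bar q_n,\bar q_n]$, with $\bar q_n=0$ at buses without a DER. Asymmetric limits are covered by moving their midpoint into $\mathbf d$.

Let $v_n$ be the voltage magnitude, $S_n$ the power sent from $n$ toward its parent, and $\ell_n$ the squared line current. The exact AC equations [15] are

$$
\begin{aligned}
S_n&=s_n+\sum_{\pi(m)=n}(S_m-z_m\ell_m),\qquad \ell_n=|S_n|^2/v_n^2,\\
v_n^2&=v_{\pi(n)}^2+2\Re(z_n^*S_n)-|z_n|^2\ell_n .
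\end{aligned}\tag{1}
$$

Their linearization is

$$
\mathbf v=\mathbf X\mathbf q+\hat{\mathbf v},\qquad X_{nm}=\sum_{j\preceq n,\;j\preceq m}x_j,\qquad \hat v_n=1+\sum_{m\preceq n}\sum_{j\succeq m}\Re(z_m^*d_j).\tag{2}
$$

The matrix $\mathbf B=\mathbf X^{-1}$ is the grounded Laplacian with weights $1/x_n$. It is positive definite, its off-diagonal entries are nonpositive, and $\mathbf B\mathbf 1\ge\mathbf 0$. Hence $(\mathbf B+\mathbf D)^{-1}\ge \mathbf 0$ for every diagonal $\mathbf D\ge\mathbf 0$. We write $\Lambda_n=(\mathbf X\bar{\mathbf q})_n$ for the largest voltage shift the DERs can produce at bus $n$.

Fix ratings $\bar s_n>0$ such that $|s_n|\le\bar s_n$ for all scenarios and all $\mathbf q\in\mathcal Q$. Define

$$
F_n=\sum_{m\succeq n}\bar s_m,\quad F_0=\sum_m\bar s_m,\quad \chi=\max_n\frac{|z_n|}{x_n},\quad \lambda=\chi\max_n\sum_{m\preceq n}|z_m|F_m .
$$

The *loading* $\lambda$ is a voltage drop at rated power, inflated by $\chi$. Since $\bar q_n\le\bar s_n$, we have $\Lambda_n\le\lambda$.

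Following [1], let $\Phi$ be the class of all $\boldsymbol\phi=(\phi_1,\dots,\phi_N)$ such that each $\phi_n$ is

- C1) Lipschitz, with an arbitrary constant;
- C2) nonincreasing;
- C3) a map from $\mathbb R$ to $[-\bar q_n,\bar q_n]$.

The DERs run $q_n(t+1)=q_n(t)+\mu\big(\phi_n(v_n(t))-q_n(t)\big)$, whose equilibria satisfy $\mathbf q=\boldsymbol\phi(\mathbf v)$. Under (2), there is a unique equilibrium for every $\hat{\mathbf v}$ [1, Prop. III.1]. It is globally asymptotically stable if $0<\mu<\min\{1,2/(1+L^2\|\mathbf X\|^2)\}$, where $L$ is the largest Lipschitz constant [2, Thm. III.3]. Equilibrium values carry the superscript $\sharp$.

We consider the *bus-averaged* costs

$$
f=\alpha\Big(\sum_n a_n\,c_n(v_n)^p\Big)^{1/p}+\frac{1-\alpha}{F_0}\sum_nr_n\ell_n .\tag{3}
$$

Here $\alpha\in[0,1]$, $p\in\{1,2\}$, $\mathbf a$ is any probability vector, and each $c_n\ge0$ is $1$-Lipschitz with $c_n(1)=0$. Up to scaling, the cost in [1] is the case $p=2$, $a_n=1/N$, $c_n(v)=|v-1|$, with exact losses in place of their quadratic approximation.

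Scenarios $\mathbf d^1,\dots,\mathbf d^K$ are drawn independently from an unknown distribution. Loads at different buses may be arbitrarily correlated. Let

$$
J(\boldsymbol\phi)=\mathbb E\,f^\sharp(\boldsymbol\phi,\mathbf d),\qquad J_K(\boldsymbol\phi)=\frac1K\sum_{k}f^\sharp(\boldsymbol\phi,\mathbf d^k).
$$

The goal is to approach $\inf_\Phi J$. Equivalently, it is to minimize the expected gap to the ORPF.

For a real quantity $g(\boldsymbol\phi,\mathbf d)$, bounded in $\boldsymbol\phi$, its *Rademacher complexity* on the data set is

$$
\mathfrak R(g)=\mathbb E_{\boldsymbol\sigma}\sup_{\boldsymbol\phi}\frac1K\sum_k\sigma_k\,g(\boldsymbol\phi,\mathbf d^k),
$$

where the $\sigma_k$ are independent uniform signs. The supremum is over $\Phi$ unless a subclass is named. We use three standard facts.

- R1) $\mathfrak R$ is a seminorm. It vanishes if $g$ does not depend on $\boldsymbol\phi$, and $\mathfrak R(g)\le\sup|g|$.
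- R2) If $h$ is $L$-Lipschitz, possibly depending on the scenario, then $\mathfrak R(h(g))\le L\,\mathfrak R(g)$ [16]. If $|\Delta h|\le\sum_{i=1}^3L_i|\Delta g_i|$, then $\mathfrak R(h(g_1,g_2,g_3))\le\sqrt6\sum_iL_i\mathfrak R(g_i)$. This is the vector contraction inequality [17], whose constant is $\sqrt2$, applied to $(L_ig_i)_i$.
- R3) Suppose $g$ takes values in an interval of length $b$ and $\mathfrak R(g)\le r$ on every data set. With probability at least $1-\delta$, for all $\boldsymbol\phi$, the expectation of $g$ exceeds its sample mean by at most $2r+b\sqrt{\ln(1/\delta)/(2K)}$ [16].

## III. Sample Complexity Under Linearized Power Flow

In this section, equilibria refer to (2), and $\lambda$ is unrestricted. Let $\Sigma_i=\sigma_1+\dots+\sigma_i$ and define

$$
\kappa_K=\frac2K\,\mathbb E\max_{0\le i\le K}\Sigma_i\ \le\ \frac2K\,\mathbb E|\Sigma_K|\ \le\ \frac2{\sqrt K}.\tag{4}
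$$

The first inequality follows from the reflection principle.

**Theorem III.1** *(Exact complexity of closed-loop voltages):* Under (2), for every feeder, data set and bus $n$,

$$
\tfrac12\kappa_K\Lambda_n\ \le\ \mathfrak R(v_n^\sharp)\ \le\ \kappa_K\Lambda_n .\tag{5}
$$

The lower bound already holds for the subclass formed by the two constant policies $\boldsymbol\phi\equiv\pm\bar{\mathbf q}$. The upper bound is an equality whenever $\hat v_m^{k+1}-\hat v_m^k>2\Lambda_m$ for all $m$ and all $k<K$.

Thus arbitrarily many curves, of arbitrary shape and coupled through the grid, fit noise in a voltage at most twice as well as a single switch. For example, $K=1440$ and $\Lambda_n=0.05$ p.u. give $\mathfrak R(v_n^\sharp)<0.003$ p.u.

**Theorem III.2** *(Out-of-sample guarantees for any training method):* Consider (2) and the cost (3) with $\alpha=p=1$. Let $\Lambda=\sum_na_n\Lambda_n$ and $\delta\in(0,1)$.

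(i) With probability at least $1-\delta$, every $\boldsymbol\phi\in\Phi$ satisfies

$$
\big|[J(\boldsymbol\phi)-J(\mathbf 0)]-[J_K(\boldsymbol\phi)-J_K(\mathbf 0)]\big|\le E_K:=\frac{\Lambda\big(4+\sqrt{2\ln(2/\delta)}\big)}{\sqrt K},
$$

and hence $J(\boldsymbol\phi)-\inf_\Phi J\le J_K(\boldsymbol\phi)-\inf_\Phi J_K+2E_K$.

(ii) Fix $0<\varrho\le(v_{\max}-v_{\min})/2$. Let $\hat P_n(\boldsymbol\phi)$ be the fraction of training scenarios with $v_n^\sharp\notin[v_{\min}+\varrho,v_{\max}-\varrho]$. With probability at least $1-\delta$, for all $\boldsymbol\phi\in\Phi$ and all $n$,

$$
\mathbb P\big(v_n^\sharp\notin[v_{\min},v_{\max}]\big)\le\hat P_n(\boldsymbol\phi)+\frac{4\Lambda_n}{\varrho\sqrt K}+\sqrt{\frac{\ln(N/\delta)}{2K}} .
$$

The bounds are uniform over $\Phi$. They therefore apply to curves obtained by regression, by closed-loop training, or with the pseudo data points of [1]. The next result shows that neither the rate nor the restriction on the cost can be dropped.

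**Proposition III.3** *(Lower bounds):* For every integer $C\ge1$ and every $\Lambda>0$, there is a feeder with $C$ DERs, $\Lambda_n=\Lambda$ for all $n$, and $\lambda=7\Lambda$, with the following property under (2). Take the worst-bus cost $\max_n|v_n-1|$. For every $K$ and every learning rule $\hat{\boldsymbol\phi}$ with values in $\Phi$, some distribution gives

$$
\mathbb E\,J(\hat{\boldsymbol\phi})-\inf_\Phi J\ge\frac\Lambda6\min\Big\{1,\sqrt{C/K}\Big\}.
$$

For $C=1$, this cost coincides on the scenarios used with a cost covered by Theorem III.2.

**Remark III.4** *(One increasing curve destroys the bound):* Take unit reactances and a hub of capacity $\Lambda$ adjacent to the root. Attach to it $K$ leaves of capacity $\eta=\Lambda/K$. In scenario $k$, let $\hat v=1-7\Lambda$ at leaf $k$ and $\hat v=1$ elsewhere. All $\Lambda_n\le3\Lambda$, so leaf $k$ has a nonincreasing curve that injects $\eta$ in scenario $k$ and zero otherwise. It may also use the zero curve. Give the hub the increasing curve $(v-1)\Lambda/(\Lambda+\eta)$, clipped to its capacity. The equilibrium is still unique. The hub voltage is $1$ or $1+\Lambda+\eta$, in any desired pattern across the scenarios. Its complexity is thus at least $\Lambda/2$, for every $K$. •

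**Remark III.5** *(Meshed networks):* The proofs of Theorems III.1 and III.2 only use that $\mathbf X^{-1}$ is positive definite with nonpositive off-diagonal entries. They also cover linearized meshed networks with a uniform $r/x$ ratio and no shunts. •

## IV. Learning Near-Optimal Equilibrium Functions Under AC Power Flow

From now on, equilibria refer to (1). Losses couple distant buses and destroy the sign structure used above. They also depend on the individual injections, which steep curves make arbitrarily sensitive to the voltages. We assume

$$
\gamma:=12\lambda<1.\tag{6}
$$

**Proposition IV.1** *(Well-posedness of the AC equilibrium):* Under (6), for every $\boldsymbol\phi\in\Phi$ and every scenario, the equations (1) with $\mathbf q=\boldsymbol\phi(\mathbf v)$ have exactly one solution with all $v_n\ge0.8$. Its cost satisfies $0\le f^\sharp\le2\lambda$.

We define $J$ and $J_K$ through this solution, and measure errors in units of the cost scale $\lambda$.

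**Theorem IV.2** *(Size-independent sample complexity under AC power flow):* Assume (6) and consider any cost (3). For $\varepsilon,\delta\in(0,1)$, let $T=\lceil\ln(6/\varepsilon)/\ln(1/\gamma)\rceil$. If

$$
K\ge\max\Big\{\Big(\frac{32}{(1-\gamma)\varepsilon}\Big)^{8T+4},\ \frac{2\ln(2/\delta)}{\varepsilon^2}\Big\},\tag{7}
$$

then $\sup_\Phi|J-J_K|\le3\varepsilon\lambda$ with probability at least $1-\delta$.

The feeder enters (7) only through its loading. Because $K$ does not grow with $N$, the nonconvex training problem can be solved globally by a method that is exponential in $K$ alone.

**Theorem IV.3** *(Globally near-optimal curves in polynomial time):* Assume (6) and consider any cost (3). Given the feeder, $K$ scenarios and $\varepsilon\in(0,1)$, one can compute $\hat{\boldsymbol\phi}\in\Phi$ with $J_K(\hat{\boldsymbol\phi})\le\inf_\Phi J_K+\varepsilon\lambda$. The computation uses

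$$
\Big(\frac{2N}{(1-\gamma)\varepsilon}\Big)^{O(K)}
$$

arithmetic operations, square roots and evaluations of the $c_n$. If (7) holds, then with probability at least $1-\delta$,

$$
J(\hat{\boldsymbol\phi})\le\inf_\Phi J+7\varepsilon\lambda .
$$

For fixed $\varepsilon$, $\delta$ and $\gamma$, the number of scenarios is constant and the running time is polynomial in $N$.

**Remark IV.4** *(Scope of the AC results):* Unlike those of Section III, the constants here are far too large for practice, and (6) is conservative. The bound (7) is $\exp(O(\ln^2(1/\varepsilon)))$ for fixed $\gamma$ and $\delta$. We have not proved the rate $K^{-1/2}$ under AC power flow. The results concern equilibria. The learned curves satisfy C1)–C3), but the convergence guarantee quoted in Section II is for the linearized model. •

## V. Conclusions

On single-phase radial feeders of bounded loading, the data needed to learn monotone Volt/Var curves for bus-averaged costs does not grow with the network. Under linearized power flow, the worst-case complexity of each voltage is known exactly. Under AC power flow with light loading, a constant number of scenarios and polynomial time reach any fixed accuracy relative to the best curves. Open questions include the sharp AC rate, unbalanced feeders, temporally dependent data, and practical algorithms with global guarantees.

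## Appendix A: Technical Lemmas

**Lemma A.1** *(One monotone feedback element):* Consider any subclass of $\Phi$ and two quantities $g,u$. Suppose that for each $\boldsymbol\phi$ there is a nonincreasing $\psi:\mathbb R\to[-b,b]$ with $g=u+\psi(g)$ in all $K$ scenarios. Then $\mathfrak R(g)\le\mathfrak R(u)+b\kappa_K$.

*Proof.* There are finitely many sign vectors, so it suffices to treat a finite subclass. For each $\boldsymbol\sigma$, choose a member maximizing $\sum_k\sigma_kg_k$. Let $\mathbf g(\boldsymbol\sigma)\in\mathbb R^K$ be its values and $Z(\boldsymbol\sigma)=\boldsymbol\sigma^\top\mathbf g(\boldsymbol\sigma)$.

On finitely many points, $\psi$ is a convex combination of steps $b\,\mathrm{sign}(\tau-\cdot)$, with $\tau$ different from those points. Choose such a $\tau=\tau(\boldsymbol\sigma)$ minimizing the size of

$$
I(\boldsymbol\sigma)=\{k:\sigma_k\ne\mathrm{sign}(\tau-g_k(\boldsymbol\sigma))\}.
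$$

Then $Z(\boldsymbol\sigma)\le\sup_{\boldsymbol\phi}\sum_k\sigma_ku_k+b(K-2|I(\boldsymbol\sigma)|)$. It remains to prove $\mathbb E[K-2|I|]\le K\kappa_K$.

Let $\mathcal S_j$ be the set of sign vectors with $j$ positive entries. Extreme values of $\tau$ show that $|I|\le\min\{j,K-j\}$ on $\mathcal S_j$. We claim that, for $0\le m\le\min\{j,K-j\}$,

$$
\big|\{\boldsymbol\sigma\in\mathcal S_j:|I(\boldsymbol\sigma)|\le m\}\big|\le\binom Km .\tag{8}
$$

Let $\boldsymbol\sigma'\neq\boldsymbol\sigma$ both lie in $\mathcal S_j$ and agree on $I(\boldsymbol\sigma)$. Since $\mathbf 1^\top(\boldsymbol\sigma'-\boldsymbol\sigma)=0$,

$$
Z(\boldsymbol\sigma')-Z(\boldsymbol\sigma)\ge(\boldsymbol\sigma'-\boldsymbol\sigma)^\top(\mathbf g(\boldsymbol\sigma)-\tau\mathbf 1)=2\sum_{k:\sigma_k'\ne\sigma_k}|g_k(\boldsymbol\sigma)-\tau|>0 .
$$

Define $P_{\boldsymbol\sigma}(\boldsymbol\sigma')=\prod_{k\in I(\boldsymbol\sigma)}(1+\sigma_k\sigma_k')/2$ on $\mathcal S_j$. It equals $1$ at $\boldsymbol\sigma$, and it vanishes at every other $\boldsymbol\sigma'$ with $Z(\boldsymbol\sigma')\le Z(\boldsymbol\sigma)$. Ordered by $Z$, these functions form a triangular system, so they are linearly independent.

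Those counted in (8) are multilinear polynomials of degree at most $m$ in $t_k=(1+\sigma'_k)/2$. For $A\subset\{1,\dots,K\}$, write $t_A=\prod_{k\in A}t_k$. On $\mathcal S_j$ we have $(j-|A|)t_A=\sum_{k\notin A}t_{A\cup\{k\}}$. Hence the $\binom Km$ monomials of degree $m$ span all those of lower degree. This proves (8).

Now replace $\mathbf g(\boldsymbol\sigma)$ by the fixed vector $(1,\dots,K)$. Then $K-2|I|=\max_i(2\Sigma_i-\Sigma_K)$, which has mean $K\kappa_K$. On $\mathcal S_j$, we have $|I|\le m$ exactly when the walk $\Sigma_i$ reaches $j-m$. Since $j-m\ge\max\{0,\Sigma_K\}$, the reflection principle counts exactly $\binom Km$ such walks. By (8), the original $K-2|I|$ is stochastically dominated by this one. ∎

For $\mathbf w\in\mathbb C^N$, define the norm

$$
\|\mathbf w\|_*=\max_n\frac1{F_n}\sum_{m\succeq n}|z_m||w_m| .
$$

We write $F\mathbf w$ for the vector $(F_nw_n)_n$. Expanding one factor $F_m$ as a sum of ratings gives

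$$
\sum_{m\succeq n}|z_m|F_m^2\le\sum_{m\succeq n}\frac{|z_m|^2F_m^2}{x_m}\le\chi\sum_{j\succeq n}\bar s_j\sum_{m\preceq j}|z_m|F_m\le\lambda F_n .\tag{9}
$$

The next two lemmas concern the linear loop with a general offset $\mathbf b$,

$$
\mathbf y=\mathbf X\mathbf q+\mathbf b,\qquad\mathbf q=\boldsymbol\phi(\mathbf y),\qquad Q_n:=\sum_{m\succeq n}q_m .\tag{10}
$$

**Lemma A.2** *(Slope-independent sensitivity):* Fix $\boldsymbol\phi\in\Phi$ and compare the solutions of (10) for two offsets. Differences at the root are zero.

(a) $\|\mathbf X\Delta\mathbf q\|_\infty\le\|\Delta\mathbf b\|_\infty$, and so $\|\Delta\mathbf y\|_\infty\le2\|\Delta\mathbf b\|_\infty$.

(b) $\|F\Delta\mathbf Q\|_*\le2\sqrt{\lambda\|\Delta\mathbf b\|_\infty}$.

(c) If $|\Delta b_m-\Delta b_{\pi(m)}|\le\theta|z_m|F_m$ for all $m$, then $\|F\Delta\mathbf Q\|_*\le3\lambda\theta$.

*Proof.* By C2), $\Delta\mathbf q=-\mathbf D\Delta\mathbf y$ for a diagonal $\mathbf D\ge\mathbf 0$. Thus $\mathbf w=\mathbf X\Delta\mathbf q$ equals $-(\mathbf B+\mathbf D)^{-1}\mathbf D\Delta\mathbf b$. The matrix $(\mathbf B+\mathbf D)^{-1}\mathbf D$ is nonnegative, and its row sums are at most one because $\mathbf B\mathbf 1\ge\mathbf 0$. This proves (a).

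Fix $n$. The Cauchy–Schwarz inequality and (9) give

$$
\sum_{m\succeq n}|z_m|F_m|\Delta Q_m|\le\Big(\lambda F_n\sum_{m\succeq n}x_m\Delta Q_m^2\Big)^{1/2}.\tag{11}
$$

Since $x_m\Delta Q_m=w_m-w_{\pi(m)}$, summation by parts yields

$$
\sum_{m\succeq n}x_m\Delta Q_m^2=\sum_{m\succeq n}\Delta q_m(w_m-w_{\pi(n)})\le4F_n\|\Delta\mathbf b\|_\infty .
$$

This proves (b).

For (c), put $\beta_m=\Delta b_m-\Delta b_{\pi(m)}$. On the subtree of $n$,

$$
\Delta y_m-\Delta y_{\pi(m)}=x_m\Delta Q_m+\beta_m,\qquad \Delta Q_m=-\sum_{j\succeq m}D_j\Delta y_j .
$$

The boundary value $\zeta=\Delta y_{\pi(n)}$ satisfies $|\zeta|\le2\theta\lambda/\chi$ by (a). Let $\mathbf B'$ be the Laplacian of the subtree grounded at $\pi(n)$, and restrict $\mathbf D$ to the subtree. Since $\mathbf B'+\mathbf D$ is invertible, this linear system has a unique solution for any data $(\zeta,\boldsymbol\beta)$. We bound the solutions for $(0,\boldsymbol\beta)$ and $(\zeta,\mathbf 0)$ separately.

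For the data $(0,\boldsymbol\beta)$, summation by parts gives

$$
\sum_m\Delta Q_m(x_m\Delta Q_m+\beta_m)=-\sum_mD_m\Delta y_m^2\le0 .
$$

Hence $\sum_m x_m\Delta Q_m^2\le\sum_m\beta_m^2/x_m\le\theta^2\lambda F_n$. The left side of (11) is then at most $\lambda\theta F_n$.

For the data $(\zeta,\mathbf 0)$, say with $\zeta\ge0$, we have $\Delta\mathbf y=\zeta(\mathbf B'+\mathbf D)^{-1}\mathbf B'\mathbf 1\ge\mathbf 0$. Thus $\Delta\mathbf Q\le\mathbf 0$, and $\Delta y$ decreases along each path while staying nonnegative. Therefore

$$
\sum_{m\succeq n}|z_m|F_m|\Delta Q_m|\le\chi\sum_{j\succeq n}\bar s_j\sum_{n\preceq m\preceq j}x_m|\Delta Q_m|\le\chi F_n\zeta\le2\lambda\theta F_n .
$$

Adding the two bounds proves (c). ∎

For $\Gamma\ge1$, let $\Phi_\Gamma\subset\Phi$ consist of the curves with Lipschitz constants at most $M_n=\Gamma\bar q_n/\lambda$.

**Lemma A.3** *(Offsets that depend on the curves):* Take complexities over $\Phi_\Gamma$. In (10), let $\mathbf b$ depend on $(\boldsymbol\phi,\mathbf d)$, with $\mathfrak R(b_n)\le\lambda\rho$ for all $n$. Then

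$$
\mathfrak R(y_n)\le\lambda(\kappa_K+3\Gamma\rho),\qquad\mathfrak R(q_n)\le\bar q_n(3\Gamma\kappa_K+6\Gamma^2\rho).
$$

*Proof.* For $M>M_n$, the map $t\mapsto\phi_n(t)+Mt$ is an increasing bijection. So $q_n$ is a nonincreasing function of $g=My_n+q_n$. Apply Lemma A.1 and let $M\downarrow M_n$ to get

$$
\mathfrak R(q_n+M_ny_n)\le M_n\mathfrak R(y_n)+\kappa_K\bar q_n .\tag{12}
$$

The vector $\mathbf w=\mathbf X\mathbf q=\mathbf y-\mathbf b$ satisfies

$$
(B_{nn}+M_n)w_n=\sum_{m\ne n}|B_{nm}|w_m+(q_n+M_ny_n)-M_nb_n .
$$

Take complexities, using (12) and $\mathfrak R(y_n)\le\mathfrak R(w_n)+\lambda\rho$. The terms $M_n\mathfrak R(w_n)$ cancel, leaving

$$
\sum_mB_{nm}\mathfrak R(w_m)\le(\kappa_K+2\Gamma\rho)\bar q_n .
$$

Multiplying by $\mathbf X\ge\mathbf 0$ gives $\mathfrak R(w_n)\le\lambda(\kappa_K+2\Gamma\rho)$, and hence the first claim. The second follows because (12) implies $\mathfrak R(q_n)\le2M_n\mathfrak R(y_n)+\kappa_K\bar q_n$. ∎

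We now write the AC equations as a perturbation of (10), assuming (6). Put $y_n=(1+v_n^2)/2$. This change of variable is increasing and bi-Lipschitz for $v_n\in[1/2,2]$. Extending curves by constants outside this range, we may regard $\Phi$ as a class of functions of $y_n$. Define

$$
\begin{aligned}
W_n(\boldsymbol\ell)&=\sum_{m\succ n}z_m\ell_m,& e_n(\boldsymbol\ell)&=\sum_{m\preceq n}\big(\Re(z_m^*W_m)+\tfrac12|z_m|^2\ell_m\big),\\
S_n(\mathbf q,\boldsymbol\ell)&=\sum_{m\succeq n}s_m-W_n,& \mathbf Y(\mathbf q,\boldsymbol\ell)&=\mathbf X\mathbf q+\hat{\mathbf v}-\mathbf e(\boldsymbol\ell),
\end{aligned}
$$

and $h_n(\mathbf q,\boldsymbol\ell)=|S_n|^2/(2Y_n-1)$. Then (1) reads $\mathbf y=\mathbf Y(\mathbf q,\boldsymbol\ell)$, $\boldsymbol\ell=\mathbf h(\mathbf q,\boldsymbol\ell)$. The maps $\mathbf W$ and $\mathbf e$ are linear, and the triangle inequality gives

$$
|W_n|\le F_n\|\boldsymbol\ell\|_*,\qquad|e_n-e_{\pi(n)}|\le|z_n|F_n\|\boldsymbol\ell\|_*,\qquad|e_n|\le\lambda\|\boldsymbol\ell\|_* .\tag{13}
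$$

Let $\mathcal B=\{\boldsymbol\ell\ge\mathbf 0:\|\boldsymbol\ell\|_*\le1/7\}$. On $\mathcal Q\times\mathcal B$ we have $|S_n|\le8F_n/7$, $|Y_n-1|\le8\lambda/7$ and $2Y_n-1\ge17/21$. Bounding $|S|^2/(2Y-1)$ and its derivatives on this convex range gives

$$
0\le h_n\le1.62F_n^2,\qquad|\Delta h_n|\le2.83F_n|\Delta S_n|+4F_n^2|\Delta Y_n| .\tag{14}
$$

By (9) and (13), it follows that

$$
\|\Delta\mathbf h\|_*\le2.83\big(\|F\Delta\mathbf Q\|_*+\lambda\|\Delta\boldsymbol\ell\|_*\big)+4\lambda\|\Delta\mathbf Y\|_\infty .\tag{15}
$$

Let $f(\mathbf q,\boldsymbol\ell)$ be the cost (3) with $v_n=\sqrt{2Y_n-1}$. Since $dv_n/dY_n\le1.12$, we have $|v_n-1|\le1.28\lambda$ and

$$
|\Delta f|\le\max\{1.12\|\Delta\mathbf Y\|_\infty,\ \|\Delta\boldsymbol\ell\|_*\}.\tag{16}
$$

Let $\mathbf q^{\boldsymbol\ell}$ solve (10) with $\mathbf b=\hat{\mathbf v}-\mathbf e(\boldsymbol\ell)$, and set $\mathbf G(\boldsymbol\ell)=\mathbf h(\mathbf q^{\boldsymbol\ell},\boldsymbol\ell)$. Call $(\mathbf q,\boldsymbol\ell)\in\mathcal Q\times\mathcal B$ an *$\eta$-equilibrium* of $\boldsymbol\phi$ if

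- $\|\boldsymbol\ell-\mathbf h(\mathbf q,\boldsymbol\ell)\|_*\le\eta\lambda$, and
- $\mathbf q=\boldsymbol\phi(\mathbf y)$ for some $\mathbf y$ with $\|\mathbf y-\mathbf Y(\mathbf q,\boldsymbol\ell)\|_\infty\le\eta\lambda$.

**Lemma A.4** *(Contraction and approximate equilibria):* Under (6), $\mathbf G$ is a $\gamma$-contraction of $\mathcal B$. Its fixed point $\boldsymbol\ell^\sharp$ satisfies $\|\boldsymbol\ell^\sharp\|_*\le1.62\lambda$. For $\eta\le1$, the cost of every $\eta$-equilibrium is within $7\lambda\sqrt\eta/(1-\gamma)$ of the cost at the fixed point.

*Proof.* By (14) and (9), $\|\mathbf G(\boldsymbol\ell)\|_*\le1.62\lambda<1/7$. Consider two points of $\mathcal B$ at distance $\theta$. By (13) and Lemma A.2(a),(c), the corresponding solutions of (10) satisfy

$$
\|\Delta\mathbf Y\|_\infty\le2\lambda\theta,\qquad\|F\Delta\mathbf Q\|_*\le3\lambda\theta .\tag{17}
$$

Then (15) gives $\|\Delta\mathbf G\|_*\le(11.32+8\lambda)\lambda\theta\le\gamma\theta$.

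In an $\eta$-equilibrium, $\mathbf q$ and $\mathbf q^{\boldsymbol\ell}$ solve (10) for offsets at distance at most $\eta\lambda$. Lemma A.2(a),(b) and (15) give

$$
\|\boldsymbol\ell-\mathbf G(\boldsymbol\ell)\|_*\le\eta\lambda+5.66\lambda\sqrt\eta+4\lambda^2\eta\le7\lambda\sqrt\eta .
$$

Hence $\|\boldsymbol\ell-\boldsymbol\ell^\sharp\|_*\le7\lambda\sqrt\eta/(1-\gamma)$. By Lemma A.2(a) and (17),

$$
\|\mathbf Y(\mathbf q,\boldsymbol\ell)-\mathbf y^\sharp\|_\infty\le\eta\lambda+2\lambda\|\boldsymbol\ell-\boldsymbol\ell^\sharp\|_*\le3\lambda\sqrt\eta/(1-\gamma).
$$

The claim follows from (16). ∎

## Appendix B: Proofs of Theorems and Propositions

*Proof of Theorem III.1.* Row $n$ of $\mathbf B(\mathbf v^\sharp-\hat{\mathbf v})=\boldsymbol\phi(\mathbf v^\sharp)$ reads

$$
B_{nn}v_n^\sharp=\sum_{m\ne n}|B_{nm}|v_m^\sharp+(\mathbf B\hat{\mathbf v})_n+\phi_n(v_n^\sharp).
$$

Apply Lemma A.1 with $g=B_{nn}v_n^\sharp$ and $\psi=\phi_n(\cdot/B_{nn})$. The term $(\mathbf B\hat{\mathbf v})_n$ does not depend on $\boldsymbol\phi$, so R1) gives

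$$
\sum_mB_{nm}\,\mathfrak R(v_m^\sharp)\le\kappa_K\bar q_n .
$$

Multiplying by $\mathbf X\ge\mathbf 0$ proves the upper bound.

The two constant policies give complexity $\Lambda_n\mathbb E|\Sigma_K|/K$. By (4), this is at least $\kappa_K\Lambda_n/2$.

Under the separation condition, the intervals $[\hat v_m^k-\Lambda_m,\hat v_m^k+\Lambda_m]$ are disjoint and increasing in $k$. For each $0\le i\le K$, some $\boldsymbol\phi\in\Phi$ therefore injects $\bar{\mathbf q}$ in scenarios $k\le i$ and $-\bar{\mathbf q}$ in the others. These policies give complexity $\Lambda_n\mathbb E\max_i(2\Sigma_i-\Sigma_K)/K=\kappa_K\Lambda_n$. ∎

*Proof of Theorem III.2.* The quantity $g=\sum_na_n(c_n(v_n^\sharp)-c_n(\hat v_n))$ lies in $[-\Lambda,\Lambda]$. By R1), R2), (4) and (5), $\mathfrak R(g)\le2\Lambda/\sqrt K$. Applying R3) to $g$ and $-g$, each with $\delta/2$, proves (i).

For (ii), let $g_n$ be the distance from $v_n^\sharp$ to the tightened interval, divided by $\varrho$ and truncated at $1$. It lies between the indicators of the two violation events, and $\mathfrak R(g_n)\le2\Lambda_n/(\varrho\sqrt K)$. Apply R3) with $\delta/N$ at each bus. ∎

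*Proof of Proposition III.3.* We use Assouad's method [18]. Attach $C$ laterals $0$–$j$–$j'$ to the root, with all impedances equal to $\mathrm i$. Bus $j$ has capacity $\Lambda$, and $j'$ has none. For $s=\pm1$, scenario $(j,s)$ has $d_{j'}=-d_j=2\mathrm is\Lambda$ and no other load. The ratings $\bar s_j=3\Lambda$ and $\bar s_{j'}=2\Lambda$ give $\lambda=7\Lambda$.

Every DER bus has $\hat v=1$ in every scenario. So DER $j$ injects a constant $w_j\in[-\Lambda,\Lambda]$, and any such constants are attainable. The worst-bus cost in scenario $(j,s)$ is $|v_{j'}-1|=2\Lambda+sw_j$.

Let $\vartheta=\min\{1,\sqrt{C/K}\}/\sqrt8$. For $\boldsymbol\omega\in\{\pm1\}^C$, give $(j,s)$ probability $(1+\vartheta\omega_js)/(2C)$. The excess cost is then

$$
\frac\vartheta C\sum_j(\Lambda+\omega_jw_j).
$$

Two distributions that differ in one $\omega_j$ have Kullback–Leibler divergence $\frac\vartheta C\ln\frac{1+\vartheta}{1-\vartheta}\le4\vartheta^2/C$. By Pinsker's inequality, their $K$-fold products are within total variation $\vartheta\sqrt{2K/C}\le1/2$. For uniform $\boldsymbol\omega$, this gives $\mathbb E[\omega_jw_j]\ge-\Lambda/2$. The expected excess is thus at least $\vartheta\Lambda/2$ for some $\boldsymbol\omega$, and $2\sqrt8<6$. ∎

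*Proof of Proposition IV.1.* The fixed point in Lemma A.4 gives a solution with $v_n^2\ge17/21$. Its cost is at most $\max\{1.28\lambda,1.62\lambda\}$.

Conversely, (1) implies $|S_m-z_m\ell_m|^2=\ell_mv_{\pi(m)}^2$. Hence

$$
\sqrt{\ell_n}\le|s_n|/v_n+\sum_{\pi(m)=n}\sqrt{\ell_m}.
$$

If all $v_n\ge0.8$, then $\ell_n\le F_n^2/0.64$, so $\|\boldsymbol\ell\|_*\le\lambda/0.64<1/7$. Thus $\boldsymbol\ell$ is the unique fixed point of $\mathbf G$ in $\mathcal B$, and it determines the other variables. ∎

*Proof of Theorem IV.2.* We bound $\mathfrak R(f^\sharp)$ on an arbitrary data set. Let $\sqrt\Gamma=21/((1-\gamma)\varepsilon)$.

*Step 1: limiting the slopes.* Given $\boldsymbol\phi\in\Phi$, define $\boldsymbol\phi^\Gamma$ at each DER by

$$
\phi_n^\Gamma\big(t-\phi_n(t)/M_n\big)=\phi_n(t).
$$

The argument on the left is an increasing bijection of $t$, and its increments are at least $|\Delta\phi_n|/M_n$. So $\boldsymbol\phi^\Gamma\in\Phi_\Gamma$. The shift is at most $\lambda/\Gamma$, so the equilibrium of $\boldsymbol\phi$ is a $1/\Gamma$-equilibrium of $\boldsymbol\phi^\Gamma$. By Lemma A.4, the two equilibrium costs differ by at most $\varepsilon\lambda/3$ in every scenario.

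*Step 2: truncating the loss iteration.* For curves in $\Phi_\Gamma$, set $\boldsymbol\ell^0=\mathbf 0$ and $\boldsymbol\ell^{t+1}=\mathbf G(\boldsymbol\ell^t)$. Let $\mathbf y^t$, $\mathbf v^t$, $\mathbf S^t$ and $f^t$ be the values at $(\mathbf q^{\boldsymbol\ell^t},\boldsymbol\ell^t)$. Lemma A.4, (16) and (17) give

$$
|f^T-f^\sharp|\le2\lambda\gamma^T\le\varepsilon\lambda/3 .
$$

*Step 3: complexity of the iterates.* In this step and the next, complexities are over $\Phi_\Gamma$. Let $\rho_t=\|(\mathfrak R(\ell^t_n))_n\|_*$, so that $\rho_0=0$. Since $\mathfrak R$ is a seminorm, the argument for (13) gives $\mathfrak R(e_n(\boldsymbol\ell^t))\le\lambda\rho_t$. It also bounds the complexities of $\Re W_n$ and $\Im W_n$ by $F_n\rho_t$. By Lemma A.3,

$$
\mathfrak R(y_n^t)\le\lambda(\kappa_K+3\Gamma\rho_t),\qquad\mathfrak R(\Re S^t_n)+\mathfrak R(\Im S^t_n)\le F_n(3\Gamma\kappa_K+8\Gamma^2\rho_t).
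$$

Then (14) and R2) yield $\mathfrak R(\ell_n^{t+1})\le F_n^2(22\Gamma\kappa_K+58\Gamma^2\rho_t)$. By (9) and (6),

$$
\rho_{t+1}\le22\lambda\Gamma\kappa_K+5\Gamma^2\rho_t .
$$

With $\omega=\kappa_K(5\Gamma^2)^T$, we obtain

$$
\rho_T\le5.5\lambda\omega/\Gamma,\qquad\mathfrak R(v_n^T)\le1.12\,\mathfrak R(y_n^T)\le3\lambda\omega .
$$

Since $5\cdot21^4<32^4$, (4) and (7) give $\omega\le2(\varepsilon/32)^2\le(\varepsilon/18)^2$.

*Step 4: complexity of the cost.* The normalized losses have complexity at most $\rho_T$. For $p=1$, the voltage term has complexity at most $3\lambda\omega$.

For $p=2$, the sum $A=\sum_na_nc_n(v_n^T)^2$ has $\mathfrak R(A)\le8\lambda^2\omega$, because $c_n\le1.28\lambda$. The function $\sqrt{\max\{A,\tau^2\}}$ is $1/(2\tau)$-Lipschitz in $A$ and lies within $\tau$ of $\sqrt A$. Taking $\tau=2\lambda\sqrt\omega$ gives $\mathfrak R(\sqrt A)\le4\lambda\sqrt\omega$.

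In both cases, $\mathfrak R(f^T)\le6\lambda\sqrt\omega\le\varepsilon\lambda/3$. With Steps 1 and 2, R1) gives $\mathfrak R(f^\sharp)\le\varepsilon\lambda$ over all of $\Phi$. Apply R3) to $\pm f^\sharp$, each with $\delta/2$. The deviation is at most $2\varepsilon\lambda+2\lambda\sqrt{\ln(2/\delta)/(2K)}\le3\varepsilon\lambda$. ∎

*Proof of Theorem IV.3.* We search over the $K$ operating points and recover the curves afterwards.

*Discretization.* For each scenario, introduce variables $q_n,Q_n,W_n,\ell_n,y_n,A_n$ and the equations

$$
\begin{aligned}
Q_n&=q_n+\sum_{\pi(m)=n}Q_m,& W_n&=\sum_{\pi(m)=n}(W_m+z_m\ell_m),\\
y_n&=y_{\pi(n)}+\Re(z_n^*S_n)-\tfrac12|z_n|^2\ell_n,&\ell_n&=|S_n|^2/(2y_n-1),\\
A_n&=a_nc_n\big(\sqrt{2y_n-1}\big)^p+\sum_{\pi(m)=n}A_m,& A_0&=\sum_{\pi(m)=0}A_m .
\end{aligned}
$$

Here $y_0=1$, and $S_n$ abbreviates $\sum_{m\succeq n}d_m+\mathrm iQ_n-W_n$. Assign the following units and ranges.

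| Variable | Unit | Range |
|---|---|---|
| $q_n$ | $F_n$ | $[-\bar q_n,\bar q_n]$ |
| $Q_n,\ \Re W_n,\ \Im W_n$ | $F_n$ | $[-F_n,F_n]$ |
| $\ell_n$ | $F_n^2$ | $[0,1.62F_n^2]$ |
| $y_n-1$ | $\lambda$ | $[-8\lambda/7,8\lambda/7]$ |
| $A_n$ | $\lambda^p$ | $[0,(2\lambda)^p]$ |

Split each sum over children into a chain that adds one child at a time. The partial sums are new variables, with the unit and range of the full sum. There are now $O(N)$ equations per scenario, each involving $O(1)$ variables. In the stated units, each right side is Lipschitz with an absolute constant. This holds because $F_m\le F_n$ for $m\succeq n$, and $|z_n|F_n\le\lambda<1/12$.

Fix a mesh $\nu\in(0,1/2)$. An *assignment* gives each variable a value in its range that is an integer multiple of $\nu$ times its unit. It is *admissible* if every equation holds to within $c\nu$ units of its left side, and

$$
(q_n^k-q_n^l)(y_n^k-y_n^l)\le0\quad\text{for all }n,k,l.\tag{18}
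$$

Here $c$ is a sufficiently large absolute constant. The *score* is the average over scenarios of $\alpha A_0^{1/p}+(1-\alpha)F_0^{-1}\sum_nr_n\ell_n$.

*From curves to assignments.* Take any $\boldsymbol\phi\in\Phi$, and round the tabulated variables of its $K$ equilibria toward zero. Rounding is monotone, so it preserves (18). The result is admissible and has score at most $J_K(\boldsymbol\phi)$. Hence the least score is at most $\inf_\Phi J_K$.

*From assignments to curves.* Take an admissible assignment. In each scenario, $(\mathbf q,\boldsymbol\ell)\in\mathcal Q\times\mathcal B$. Summing residuals over subtrees gives $S_n=S_n(\mathbf q,\boldsymbol\ell)+O(N\nu F_n)$. Summing along paths then gives $y_n=Y_n(\mathbf q,\boldsymbol\ell)+O(N\nu\lambda)$. It follows that $\ell_n=h_n(\mathbf q,\boldsymbol\ell)+O(N\nu F_n^2)$. Likewise, $A_0$ is within $O(N\nu\lambda^p)$ of the voltage sum in $f(\mathbf q,\boldsymbol\ell)$.

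Let $\hat\phi_n$ interpolate linearly the points

$$
(y_n^k-\nu\lambda q_n^k/F_n,\ q_n^k),\qquad k=1,\dots,K,
$$

and be constant beyond them. By (18), a larger ordinate has a strictly smaller abscissa, so $\hat{\boldsymbol\phi}\in\Phi$. Each $(\mathbf q^k,\boldsymbol\ell^k)$ is an $O(N\nu)$-equilibrium of $\hat{\boldsymbol\phi}$. For small $N\nu$, Lemma A.4 gives

$$
J_K(\hat{\boldsymbol\phi})\le\text{score}+O\big(\lambda\sqrt{N\nu}/(1-\gamma)\big).
$$

Choose $\nu$ to be a small absolute multiple of $(1-\gamma)^2\varepsilon^2/N$. The last term is then at most $\varepsilon\lambda$.

*Computation.* Group the $K$ copies of the variables of each bus and of each chain element, passing $y_n$ along the chain of bus $n$. The groups form a tree with $O(N)$ vertices and at most two children per vertex. Each group has $\nu^{-O(K)}$ states. Each constraint involves one group and its children, and the score is a sum of terms that each involve one group. Dynamic programming from the leaves finds an admissible assignment of least score in $N\nu^{-O(K)}$ operations.

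Finally, on the event of Theorem IV.2,

$$
J(\hat{\boldsymbol\phi})\le J_K(\hat{\boldsymbol\phi})+3\varepsilon\lambda\le\inf_\Phi J_K+4\varepsilon\lambda\le\inf_\Phi J+7\varepsilon\lambda .\qquad∎
$$
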